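# The Schatten class needed for convergence of Broyden's method under Hölder metric regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Broyden's method for generalized equations in Hilbert spaces. We assume that the smooth part has a Lipschitz derivative and that the partial linearization is strongly metrically subregular with a Hölder exponent $q\in[1/2,1)$. For $q=1/2$ the product of the two constants involved must be small. In a separable infinite-dimensional space, we prove that an error in the initial derivative guarantees, on all such problems, the convergence of sequences staying near the solution if and only if it belongs to the Schatten class of exponent $2q/(1-q)$. Every error outside this class, multiplied by a suitable unitary operator, causes divergence on a uniformly convex minimization problem with uniquely solvable subproblems. If the derivative is Lipschitz only in a larger Schatten class, even the exact initial derivative can lead to divergence.

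**Keywords.** Generalized equation, Broyden update, Hölder metric regularity, Schatten class, Hilbert–Schmidt operator, counterexample.

**AMS Subject Classification.** Primary: 49J53. Secondary: 47B10, 65J15, 90C53.

## 1 Introduction

Let $X$ and $Y$ be real Hilbert spaces. We study the generalized equation
$$f(x)+F(x)\ni0,\tag{1}$$
with a continuously Fréchet differentiable $f:X\to Y$ and a mapping $F:X\rightrightarrows Y$ with closed graph. Starting from a point $x_0$ and an operator $B_0$, Broyden's method finds $x_{k+1}$ from
$$f(x_k)+B_k(x_{k+1}-x_k)+F(x_{k+1})\ni0\tag{2}$$
and then sets
$$B_{k+1}=B_k+\frac{\big(f(x_{k+1})-f(x_k)-B_ks_k\big)\langle s_k,\cdot\rangle}{\|s_k\|^2},\qquad s_k=x_{k+1}-x_k.\tag{3}$$
We call $\{x_k\}$ a *Broyden sequence*. If $s_k=0$, then $x_k$ solves (1). The sequence then ends with $x_k$ and is regarded as convergent to it.

Aragón Artacho, Belyakov, Dontchev and López [1] analyzed this method near a solution $\bar x$ at which $f+F$ is metrically regular. They obtained a linearly convergent sequence whenever the initial error
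$$E_0:=B_0-Df(\bar x)$$
is small in the operator norm [1, Theorem 4.3]. For superlinear convergence they added strong metric subregularity and two Hilbert–Schmidt hypotheses: $E_0$ is a Hilbert–Schmidt operator, and $Df$ is Lipschitz in the Hilbert–Schmidt norm [1, Theorem 4.9]. The first hypothesis goes back to Sachs [11]. For equations, it was relaxed to compactness by Griewank [4] and by Kelley and Sachs [5].

In those results, once $\|E_0\|$ is small, the singular values of $E_0$ affect only the speed of convergence. We show that under a slightly weaker regularity assumption they decide whether the method converges at all.

**Definition 1.1** (Hölder regularity). *Let $0<q\le1$, $H:X\rightrightarrows Y$ and $0\in H(\bar x)$. The mapping $H$ is strongly $q$-subregular at $\bar x$ for $0$, with constant $\kappa$ on a neighborhood $U$ of $\bar x$, if*
$$\|x-\bar x\|^{1/q}\le\kappa\,d(0,H(x))\quad\text{for all }x\in U.$$
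*It is strongly $q$-regular at $\bar x$ for $0$ if, for some neighborhoods $U$ of $\bar x$ and $V$ of $0$, the mapping $G(y)=H^{-1}(y)\cap U$ is a function on $V$ and*
$$\|G(y)-G(y')\|^{1/q}\le\kappa\|y-y'\|\quad\text{for all }y,y'\in V.\tag{4}$$

For $q=1$ these are the properties used in [1]. For $q<1$, a typical example is the subdifferential of a function that is uniformly convex of power $1+1/q$.

Throughout, we fix $q\in[1/2,1)$ and write
$$\beta=\frac{1-q}{q}\in(0,1],\qquad p=\frac2\beta=\frac{2q}{1-q}\in[2,\infty),$$
$$H(x)=f(\bar x)+Df(\bar x)(x-\bar x)+F(x).$$
Our basic assumption is the following.

**(A)** *On $\mathbb B_a(\bar x)$, the derivative $Df$ is Lipschitz with constant $L$ in the operator norm, and $H$ is strongly $q$-subregular at $\bar x$ for $0$ with constant $\kappa$. Moreover, $24\kappa La^{1-\beta}\le1$.*

For $q>1/2$ the last inequality can be arranged by decreasing $a$. In that case $H$ is strongly $q$-subregular exactly when $f+F$ is, because the two mappings differ by $O(\|x-\bar x\|^2)$. For $q=1/2$ the inequality means $\kappa L\le1/24$. Under (A), Newton sequences that stay in $\mathbb B_a(\bar x)$ converge with order at least $2q$; see Remark 3.2.

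Our main result, Corollary 4.5, concerns a separable infinite-dimensional space. It says that an initial error $E_0$ ensures the convergence of Broyden sequences staying near $\bar x$, on all problems satisfying (A), **if and only if $E_0$ belongs to the Schatten class $\mathcal S_{2q/(1-q)}$.** Thus the Hilbert–Schmidt condition of [1] is exactly the right one at $q=1/2$. For no $q<1$ is it enough that $E_0$ be compact and small.

The threshold is caused by the nonlinearity of $f$, since compactness does suffice when $f$ is affine. Our counterexamples have a quadratic $f$ and a unique solution that is globally Hölder stable. Every subproblem along the divergent sequences has exactly one solution, so no rule for selecting iterates can help. These examples use particular starting points and operators $B_0$ that are not self-adjoint.

The closest earlier work, besides [1], is that of Griewank [4], to whom the idea of measuring $E_0$ by its singular values is due. Strong $q$-subregularity is studied in [3, 9], and the quasi-Newton results of [9] concern $q\ge1$. Lee and Wright [6] treat Newton-like methods under Hölderian error bounds and show that the Dennis–Moré condition does not ensure superlinear convergence at degenerate solutions. The more recent analyses of Broyden's method in [8, 12] are finite-dimensional and assume Lipschitzian regularity. We know of no published result in which a Schatten condition is necessary for convergence.

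Section 2 contains two lemmas on operators. Sufficiency is proved in Section 3, and necessity, the main part of the paper, in Section 4. In Section 5 we find the same threshold for the second Hilbert–Schmidt hypothesis of [1], and derive a consequence in finite dimensions.

We denote the closed ball with center $x$ and radius $a$ by $\mathbb B_a(x)$. The class $\mathcal S_p$ consists of the compact operators whose singular values lie in $\ell^p$, and $\|E\|_p$ is the $\ell^p$ norm of these values. In particular, $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Both $\|\cdot\|$ and $\|\cdot\|_\infty$ denote the operator norm.

## 2 Preliminaries

The first lemma separates the inherited part of the error $B_k-Df(\bar x)$ from the part created by the nonlinearity. Its ingredients are familiar from the theory of Broyden's method; compare [4, 5, 7] and [1, Lemma 4.4].

**Lemma 2.1.** *Let $u_k\in X$ be unit vectors, $\zeta_k\in Y$, $Q_k=I-u_k\langle u_k,\cdot\rangle$, and*
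$$E_{k+1}=E_kQ_k+\zeta_k\langle u_k,\cdot\rangle.$$
*Put $T_0=I$, $T_{k+1}=T_kQ_k$ and $D_k=E_k-E_0T_k$. Then $D_k$ has finite rank and, for every $N$,*
$$\|D_N\|_2^2+\sum_{k<N}\|D_ku_k\|^2=\sum_{k<N}\|\zeta_k\|^2.\tag{5}$$
*If $E_0$ is compact, then $E_0T_ku_k\to0$. If $E_0\in\mathcal S_p$, then*
$$\sum_k\|E_0T_ku_k\|^p\le\|E_0\|_p^p.\tag{6}$$

*Proof.* We have $D_0=0$ and $D_{k+1}=D_kQ_k+\zeta_k\langle u_k,\cdot\rangle$. Computing in an orthonormal basis that contains $u_k$ gives
$$\|D_{k+1}\|_2^2=\|D_k\|_2^2-\|D_ku_k\|^2+\|\zeta_k\|^2,$$
and (5) follows.

Let $v_k=T_ku_k$, so that $\|v_k\|\le1$. Since $\|T_{k+1}^*x\|^2=\|T_k^*x\|^2-\langle x,v_k\rangle^2$, we have $\sum_k\langle x,v_k\rangle^2\le\|x\|^2$ for all $x$. Hence $v_k\to0$ weakly, which proves the claim for compact $E_0$.

Let $\sigma_i$ and $e_i$ be the singular values and right singular vectors of $E_0\in\mathcal S_p$. As $p\ge2$ and $\sum_i\langle e_i,v_k\rangle^2\le1$, Jensen's inequality yields
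$$\|E_0v_k\|^p\le\sum_i\sigma_i^p\langle e_i,v_k\rangle^2.$$
Summation over $k$ gives (6). $\square$

**Lemma 2.2.** *Let $E:X\to X$ be a bounded operator that is not in $\mathcal S_p$. There are an orthonormal sequence $\{e_i\}$ and positive numbers $\sigma_i\downarrow0$ such that the vectors $Ee_i$ are mutually orthogonal,*
$$\|Ee_i\|\ge\sigma_i,\qquad\sum_i\sigma_i^p=\infty,$$
*and the closed spans of $\{e_i\}$ and of $\{Ee_i\}$ have infinite codimension.*

*Proof.* If $E$ is compact, take its singular vectors and singular values. Otherwise, the spectral theorem for $E^*E$ gives $c>0$ and an infinite-dimensional subspace on which $\|Ex\|\ge c\|x\|$. In this subspace choose successively unit vectors $e_i$ orthogonal to $e_j$ and $E^*Ee_j$ for all $j<i$, and put $\sigma_i=ci^{-1/p}$.

In both cases, keep only every second term. This makes the codimensions infinite, and the series still diverges by monotonicity. $\square$

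## 3 Convergence under Hölder regularity

The proof of [1, Theorem 3.1] controls $B_k$ by summing the errors $\|x_k-\bar x\|$. Under (A) this sum may be infinite (see Remark 4.6), so we sum the squares instead.

**Theorem 3.1.** *Suppose that (A) holds and $E_0\in\mathcal S_p$.*

*(i) Every Broyden sequence contained in $\mathbb B_a(\bar x)$ converges to $\bar x$, and*
$$\sum_k\|x_k-\bar x\|^2\le2\|x_0-\bar x\|^2+2\big(12\kappa\|E_0\|_p\big)^p.\tag{7}$$

*(ii) If $H$ is also strongly $q$-regular at $\bar x$ for $0$, then there is $\eta>0$ such that a Broyden sequence contained in $\mathbb B_a(\bar x)$ exists whenever $\|x_0-\bar x\|\le\eta$ and $\|E_0\|_p\le\eta$.*

*Proof.* Let $x_0,\dots,x_N\in\mathbb B_a(\bar x)$ be generated by the method with nonzero steps. Put
$$r_k=\|x_k-\bar x\|,\qquad S=\sum_{k\le N}r_k^2,\qquad E_k=B_k-Df(\bar x).$$
By (3), Lemma 2.1 applies with
$$u_k=\frac{s_k}{\|s_k\|},\qquad\zeta_k=\frac{f(x_{k+1})-f(x_k)-Df(\bar x)s_k}{\|s_k\|}.$$
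Integration along the step gives $\|\zeta_k\|\le L(r_k+r_{k+1})/2$. Therefore
$$\sum_{k<N}\|\zeta_k\|^2\le L^2S.\tag{8}$$

Let $R(x)=f(x)-f(\bar x)-Df(\bar x)(x-\bar x)$. Inclusion (2) is equivalent to
$$-R(x_k)-E_ks_k\in H(x_{k+1}).\tag{9}$$
Consequently,
$$r_{k+1}^{1+\beta}\le\kappa\Big(\frac L2r_k^2+\|E_ku_k\|(r_k+r_{k+1})\Big).\tag{10}$$
If $r_{k+1}>r_k/2$, this gives $r_{k+1}^\beta\le2\kappa Lr_{k+1}+3\kappa\|E_ku_k\|$. By (A), the first term on the right is at most $r_{k+1}^\beta/2$. Thus
$$r_{k+1}\le r_k/2\qquad\text{or}\qquad r_{k+1}^\beta\le6\kappa\|E_ku_k\|.\tag{11}$$
In the second case, $r_{k+1}^\beta\le12\kappa\max\{\|E_0T_ku_k\|,\|D_ku_k\|\}$. Using $p\beta=2$ and $r_{k+1}^2\le a^{2-2\beta}r_{k+1}^{2\beta}$, we obtain in all cases
$$r_{k+1}^2\le\frac{r_k^2}4+\big(12\kappa\|E_0T_ku_k\|\big)^p+144\kappa^2a^{2-2\beta}\|D_ku_k\|^2.$$
Sum over $k<N$ and apply (5), (6), (8) and (A). The result is
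$$S-r_0^2\le\frac S4+\big(12\kappa\|E_0\|_p\big)^p+\frac S4.$$
This proves (7), and hence the convergence of an infinite sequence. If the method stops at $x_k$, then (9) with $s_k=0$ gives $r_k^{1+\beta}\le\kappa Lr_k^2/2$, and (A) forces $r_k=0$. This proves (i).

For (ii), take $G$ from Definition 1.1 and $b>0$ such that $G$ maps $\mathbb B_b(0)$ into $\mathbb B_a(\bar x)$. Let $S_*=2\eta^2+2(12\kappa\eta)^p$, and choose $\eta\le a$ so small that
$$LS_*/2+2a\big(\eta+L\sqrt{S_*}\big)\le b.$$
Suppose $x_0,\dots,x_N$ have been found in $\mathbb B_a(\bar x)$. By (5), (7) and (8), we have $r_N^2\le S_*$ and $\|E_N\|\le\eta+L\sqrt{S_*}$. Hence
$$x\mapsto G\big(-R(x_N)-E_N(x-x_N)\big)$$
maps $\mathbb B_a(\bar x)$ continuously into itself. Its range is relatively compact because $E_N$ is compact. Schauder's theorem gives a fixed point, which by (9) can be taken as $x_{N+1}$. $\square$

**Remark 3.2.** If $f$ is affine, then $D_k=0$. In that case Lemma 2.1 and (11) give convergence in (i) for every compact $E_0$.

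For Newton's method, (10) holds with $\|E_ku_k\|\le Lr_k$. Together with (A), this gives first $r_{k+1}\le r_k/2$ and then $r_{k+1}\le(2\kappa L)^qr_k^{2q}$.

## 4 Divergence of the Broyden update

In this section $X=Y$ is separable and infinite-dimensional.

The idea of the construction is as follows. A singular value $\sigma$ of $E_0$ can keep one iterate at a distance of order $\sigma^{1/\beta}$ from the solution. Through the nonlinearity, such iterates can each add an amount of order $\sigma^{2/\beta}=\sigma^p$ to the squared norm of a chosen row of $B_k$. If $\sum\sigma^p=\infty$, the method thus creates infinitely many large rows, and these repeatedly drive the iterates away. As in the classical lower bounds of Nemirovsky and Yudin [10], each step opens access to a new coordinate.

We first prescribe the iterates and then build a problem that forces them. Along any sequence with nonzero steps, (3) says that the affine models $M_k(x)=f(x_k)+B_k(x-x_k)$ satisfy
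$$M_{k+1}=M_k+\big(f(x_{k+1})-M_k(x_{k+1})\big)\chi_k,\qquad\chi_k(x)=\frac{\langle s_k,x-x_k\rangle}{\|s_k\|^2}.\tag{12}$$
Note that $\chi_k(x_k)=0$ and $\chi_k(x_{k+1})=1$, and that each scalar component of $M_k$ is updated separately.

Put $K=1000$ and $\delta=1/K$. We call a sequence of nonzero vectors $\{x_k\}$ *admissible* if

- $\|x_{k+1}\|\le2\|x_k\|$ for all $k$;
- $\langle x_i,x_k\rangle=0$ whenever $1\le|i-k|\le2$;
- $0\le\langle x_i,x_k\rangle\le\delta\|x_k\|^2$ whenever $i\ne k$, and for each $k$ this product is nonzero for at most one $i>k$.

For such a sequence, $\|s_k\|^2=\|x_k\|^2+\|x_{k+1}\|^2$. Therefore
$$\omega_k:=\chi_k(0)=\frac{\|x_k\|^2}{\|s_k\|^2}\in[1/5,1],\tag{13}$$
$$|\langle s_k,x_i\rangle|\le\delta\|s_k\|^2\quad(i\ne k,k+1),\qquad\sum_{i>k+1}|\langle s_k,x_i\rangle|\le\delta\|s_k\|^2.\tag{14}$$

The next lemma shows that a component of the model which takes the value $-b$ at step $n$ stays well above this value afterwards.

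**Lemma 4.1.** *Let $\{x_k\}$ be admissible, $n\ge0$ and $b>0$. Let $w\in X$ satisfy*
$$\langle w,x_n\rangle=b,\quad\langle w,x_{n+1}\rangle=0,\quad\sum_{i>n}|\langle w,x_i\rangle|\le10\delta b,\quad\langle w,x_i\rangle\ge-10\delta b\ \ (i<n).$$
*Define $\ell_n=\langle w,\cdot\rangle-b$ and $\ell_{k+1}=\ell_k-\ell_k(x_{k+1})\chi_k$ for $k\ge n$. Then, for every $k>n$, we have $\ell_k\ge-0.85\,b$ at the origin and at every $x_i$.*

*Proof.* Put $c_k=-\ell_k(0)$, $\gamma_k=-\ell_k(x_{k+1})$ and $\theta_k=c_k-\gamma_k$. Then $c_n=b$, $\theta_n=0$, and
$$\ell_k(x)=-c_k+\langle w,x\rangle+\sum_{l=n}^{k-1}\gamma_l\frac{\langle s_l,x\rangle}{\|s_l\|^2},\tag{15}$$
$$c_{k+1}=(1-\omega_k)c_k+\omega_k\theta_k.\tag{16}$$

Let $\Gamma$ and $\Theta$ be the sums of $|\gamma_k|$ and of $|\theta_k|$ over $n\le k\le N$. Evaluating (15) at $x_{k+1}$ and using (14) gives $\Theta\le10\delta b+\delta\Gamma$. By (13) and (16), $|c_{k+1}|\le\frac45|c_k|+|\theta_k|$. Hence $\sum_{k=n}^N|c_k|\le5(b+\Theta)$, and so $\Gamma\le5b+6\Theta$. It follows that, for every $N$,
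$$\Theta\le16\delta b,\qquad\Gamma\le6b.$$
Since $c_{n+1}=(1-\omega_n)b\in[0,0.8\,b]$ and (16) is a convex combination,
$$-16\delta b\le c_k\le0.8\,b\quad\text{for all }k>n.$$
This settles the claim at the origin.

If $i<n$ or $i>k$, then (14) and (15) give
$$\ell_k(x_i)\ge-0.8\,b-10\delta b-6\delta b.$$
If $i=k$, then $\ell_k(x_i)=0$. If $n\le i<k$, then $\ell_{i+1}(x_i)=\ell_i(x_i)=0$, and so
$$\ell_k(x_i)=c_{i+1}-c_k+\sum_{l=i+1}^{k-1}\gamma_l\frac{\langle s_l,x_i\rangle}{\|s_l\|^2}\ge-16\delta b-0.8\,b-6\delta b.$$
All these bounds exceed $-0.85\,b$. $\square$

Now fix a bounded operator $E\notin\mathcal S_p$ and a number $L\in(0,1/96]$, and set
$$\lambda=L/12,\qquad\Lambda=2K/\lambda.$$
Take $e_i$ and $\sigma_i$ from Lemma 2.2, and let $X_0$ be the closed span of the $e_i$.

Split the indices into infinitely many disjoint infinite arithmetic progressions. By monotonicity, $\sum\sigma_i^p$ diverges on each of them. The vectors $e_i$ of the first progression are called *labels*. Assign one of the other progressions to each pair of integers $j\ge0$, $\nu\ge1$. From it we build a sequence, called a *path*.

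**The paths.** Let $T=2^{-j}/\sqrt2$ and $\varepsilon_0=T/\nu$. Delete finitely many initial indices of the progression, so that $\sigma_i\le K\varepsilon_0^\beta$ for those remaining. Let $z_0$ be $\varepsilon_0$ times the first remaining vector.

Divide the subsequent vectors into consecutive triples $(e,e',e'')$, called *cells*. The *size* of a cell is $\varepsilon=(\sigma/K)^{1/\beta}$, where $\sigma$ is the number $\sigma_i$ belonging to $e''$. The sizes are at most $\varepsilon_0$, are nonincreasing, and tend to zero. The sum of their squares is infinite, because $2/\beta=p$.

The vectors $z_1,z_2,\dots$ are listed in rounds. In each round, put $t_i=2^{-i}T$ and form consecutive groups $J_0,J_1,\dots$ of the cells not yet used. Here $J_i$ is the shortest run of cells for which
$$S_i^2:=\sum_{J_i}\varepsilon^2\ge\Lambda^2t_i^{2\beta}.$$
Stop at the first $N$ for which the last cell of $J_N$ has size at least $t_N/2$.

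Every cell of $J_i$ has size at most $t_i$. For $i=0$ this holds because $\varepsilon_0\le T$, and for $i>0$ because we did not stop at $i-1$. Hence $S_i^2\le\Lambda^2t_i^{2\beta}+t_i^2$. These bounds are summable while the squared sizes are not, so we do stop.

For each cell of $J_0,\dots,J_N$ in turn, append $\varepsilon e,\varepsilon e',\varepsilon e''$ to the list. Then append the *climbing* vectors
$$\frac{t_i}{S_i}\sum_{J_i}\varepsilon e,\qquad i=N,N-1,\dots,0,$$
where the sum involves only the first vector of each cell. Their norms are $t_N,\dots,t_0$. This ends the round. The vectors that are not climbing, including $z_0$, are called *basic*.

Finally, put
$$\varepsilon_n=\|z_n\|,\qquad x_n=z_n+\varepsilon_nd_n,$$
where $d_n$ is a label used for no other point of any path. Then $\|x_n\|=\sqrt2\,\varepsilon_n$, and
$$\|x_0\|=\frac{2^{-j}}\nu,\qquad\liminf_n\|x_n\|=0,\qquad\limsup_n\|x_n\|=\sup_n\|x_n\|=2^{-j}.\tag{17}$$

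Each path is admissible. The stopping rule gives $\varepsilon_{n+1}\le2\varepsilon_n$. The only pairs that are not orthogonal consist of the first point of a cell in some $J_i$ and the climbing point of $J_i$. Their indices differ by at least three, and their scalar product is $(t_i/S_i)\varepsilon^2$, where
$$\varepsilon\le t_i,\qquad t_i/S_i\le1/\Lambda\le\delta.\tag{18}$$
Different paths involve disjoint sets of the $e_i$, and all points have nonnegative coordinates. We omit the path from the notation.

**The operator $B_0$.** For each basic vector $z_n=\varepsilon_ne_i$, let $W$ map $Ee_i/\|Ee_i\|$ to the next label $d_{n+1}$ of the same path. Let $W$ map the remaining vectors $Ee_i/\|Ee_i\|$ to an orthonormal family of infinite codimension in $X_0^\perp$. By Lemma 2.2, $W$ extends to a unitary operator. Put $B_0=WE$.

For $x\in X_0$, the vector $B_0x$ is orthogonal to all $z_n$, and
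$$\langle d_{n+1},B_0x\rangle=\begin{cases}\|Ee_i\|\langle e_i,x\rangle&\text{if }z_n=\varepsilon_ne_i\text{ is basic},\\0&\text{if }z_n\text{ is climbing}.\end{cases}\tag{19}$$

**The function $f$.** For a climbing vector $z_n$ formed from a group $J$, define
$$\psi_n(x)=\lambda\sum_J\big(\langle e'',x\rangle^2-2\langle e',x\rangle^2\big).$$
With sums over all climbing vectors of all paths, let
$$f_1(x)=\sum_n\psi_n(x)d_{n+1},\qquad\varphi(x)=\sum_n\psi_n(x)\langle d_{n+1},x\rangle,\qquad f_2=\nabla\varphi.$$
Different summands involve disjoint sets of coordinates, and $\|D^2\psi_n\|=4\lambda$. Thus $f_1$ and $f_2$ are continuous homogeneous quadratic polynomials with
$$\|Df_1(x)\|_2\le4\lambda\|x\|=\tfrac L3\|x\|,\qquad\|Df_2(x)\|\le12\lambda\|x\|=L\|x\|.\tag{20}$$

The two functions agree at every point of every path. Indeed, the only such point with a component along $d_{n+1}$ is $x_{n+1}$, and $\nabla\psi_n(x_{n+1})=0$. Let $f$ be either of them.

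Let $C$ be the set of all sums
$$x=\sum_n\tau_nx_{n+1},\qquad\tau_n\ge0,\qquad\sum_n\tau_n\le1,\tag{21}$$
where $n\ge0$ runs over all paths. The coefficients are determined by $\tau_n=\langle d_{n+1},x\rangle/\varepsilon_{n+1}$. The set $C$ is convex and lies in the unit ball.

It is also closed. Along a convergent sequence in $C$, each coefficient converges, and the limits satisfy the constraints in (21) by Fatou's lemma. They represent the limit point, because each $e_i$ occurs in at most two of the points $x_{n+1}$.

**Proposition 4.2.** *There is a bounded family of numbers $b_n\ge50\,\varepsilon_{n+1}^{1+\beta}$, one for each index $n\ge0$ of each path, with the following properties. If the models $M_k$ are computed along any one path, then for every $k$:*

*(a) for $x\in C$, the vector $M_k(x)$ is orthogonal to all $z_n$ of all paths;*

*(b) $\langle d_{k+1},M_k(x)\rangle=-b_k$ on the segment $[0,x_{k+1}]$;*

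*(c) $\langle d_{n+1},M_k(x)\rangle\ge-0.85\,b_n$ on $C$, for every $n\ne k$ of this path and every $n$ of any other path.*

*Proof.* Since $f(x_0)=0$, we have $M_0(x)=B_0(x-x_0)$. The values of $f$ on the path lie in the span of the labels, so (a) follows from (12) by induction.

Consider next a label $d_{n+1}$ of another path. By (19), the corresponding component of $M_0$ is nonnegative on $C$ and vanishes on our path. The same component of $f$ also vanishes on our path. By (12) this component is never updated, which gives (c) for other paths.

Now fix an index $n$ of our path, and let $\ell_k=\langle d_{n+1},M_k(\cdot)\rangle$ on $X_0$. At points of other paths, $\ell_k$ has the same value as at the origin. Since $\ell_k$ is affine and continuous, it suffices to prove (c) at the origin and at the points $x_i$ of our path. Note also that $\langle d_{n+1},f(x_i)\rangle=0$ for $i\ge n$.

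If $n=0$ and $z_0=\varepsilon_0e$, then $\ell_0=\langle w,\cdot\rangle-b_0$, where
$$w=\|Ee\|e,\qquad b_0=\|Ee\|\varepsilon_0\ge K\varepsilon_1^{1+\beta}.$$
The vector $w$ is orthogonal to all later points. Hence (b) holds, and Lemma 4.1 gives (c).

Let $n\ge1$. We claim that $\ell_{n-1}=\langle v,\cdot\rangle$ for a vector $v$ such that, with $\alpha=\langle v,x_n\rangle$,
$$\alpha\ge K\varepsilon_n^{1+\beta},\qquad\langle v,x_{n+1}\rangle=0,\qquad\sum_{i>n}|\langle v,x_i\rangle|\le\delta\alpha,\tag{22}$$
$$\ell_k\ge-\delta\alpha\ \text{ at the origin and at all }x_i,\quad\text{for }k<n.\tag{23}$$

Suppose first that $z_n=\varepsilon_ne$ is basic, and take $v=\|Ee\|e$. Then $\ell_0=\langle v,\cdot\rangle$. Both $\ell_0$ and $\langle d_{n+1},f\rangle$ vanish at $x_0,\dots,x_{n-1}$, so $\ell_k=\ell_0$ for $k<n$. This function is nonnegative at all $x_i$, which gives (23). The definition of the sizes and (18) give (22).

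Suppose now that $z_n$ is climbing. Let $J$ be its group, $t=\varepsilon_n$ and $S^2=\sum_J\varepsilon^2$. By (19), $\ell_0=0$. On the path, $\psi_n$ vanishes outside the cells of $J$. At the three points $x_l,x_{l+1},x_{l+2}$ of a cell of $J$ with size $\varepsilon$, it takes the values
$$0,\qquad-2\lambda\varepsilon^2,\qquad\lambda\varepsilon^2.$$
Assume that $\ell_l=\langle\tilde v,\cdot\rangle$, where $\tilde v$ is a combination of points of earlier cells of $J$. This is true, with $\tilde v=0$, for the first cell. Both steps inside the cell have squared length $4\varepsilon^2$ and $\omega=1/2$. Thus (12) gives
$$\ell_{l+1}=\ell_l-\lambda\varepsilon^2+\tfrac\lambda2\langle x_l-x_{l+1},\cdot\rangle,\qquad\ell_{l+2}=\ell_l+\tfrac\lambda2\langle x_l-2x_{l+1}+x_{l+2},\cdot\rangle.\tag{24}$$
At all other steps up to $x_{n-1}$, both the model and $\psi_n$ vanish at the new point, so nothing changes. By induction, $\ell_{n-1}=\langle v,\cdot\rangle$ with
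$$v=\frac\lambda2\sum_J(x_l-2x_{l+1}+x_{l+2}),\qquad\alpha=\frac\lambda2\,tS\ge Kt^{1+\beta}.$$
The vector $v$ is orthogonal to every $x_i$ with $i>n$, so (22) holds. All cells of $J$ have size at most $t$. Hence (24) shows that the values in (23) are at least $-3\lambda t^2\ge-t^{1+\beta}\ge-\delta\alpha$. The claim is proved.

In both cases, the next update gives $\ell_n=\ell_{n-1}-\alpha\chi_{n-1}=\langle w,\cdot\rangle-b_n$, where
$$w=v-\alpha\frac{s_{n-1}}{\|s_{n-1}\|^2},\qquad b_n=\omega_{n-1}\alpha\ge\frac\alpha5\ge50\,\varepsilon_{n+1}^{1+\beta}.$$
We have $\langle w,x_n\rangle=b_n$ and $\langle w,x_{n+1}\rangle=0$, which proves (b). By (14) and (22),
$$\sum_{i>n}|\langle w,x_i\rangle|\le2\delta\alpha\le10\delta b_n.$$
For $i<n$, we have $\langle w,x_i\rangle\ge-2\delta\alpha\ge-10\delta b_n$ by (14) and (23); when $i=n-1$ we use $\langle s_{n-1},x_{n-1}\rangle<0$. Lemma 4.1 now gives (c) for $k>n$, and (23) gives it for $k<n$.

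Finally, $b_n\le\|E\|$ in the basic case and $b_n\le\lambda\sqrt{\Lambda^2+1}$ in the climbing case. $\square$

**The mapping $F$.** For $x$ as in (21), let
$$h(x)=0.9\sum_nb_n\varepsilon_{n+1}\tau_n,$$
and let $h=+\infty$ outside $C$. This function is proper and convex, and it is lower semicontinuous by Fatou's lemma. Put
$$g(x)=\frac{\|x\|^{2+\beta}}{2+\beta}+h(x),\qquad F(x)=\partial g(x)=\|x\|^\beta x+\partial h(x).$$

**Proposition 4.3.** *Both $(f+F)^{-1}$ and $F^{-1}$ are functions defined on all of $X$. They vanish at $0$ and satisfy (4) on $X$ with $\kappa=4$.*

*Proof.* Expanding the scalar product gives
$$\big\langle\|x\|^\beta x-\|x'\|^\beta x',x-x'\big\rangle=\tfrac12\big(\|x\|^\beta+\|x'\|^\beta\big)\|x-x'\|^2+\tfrac12\big(\|x\|^\beta-\|x'\|^\beta\big)\big(\|x\|^2-\|x'\|^2\big),$$
and the last term is nonnegative. For $x,x'$ in the unit ball, (20) gives
$$\|f(x)-f(x')\|\le\tfrac L2\big(\|x\|^\beta+\|x'\|^\beta\big)\|x-x'\|.$$
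Also, $\partial h$ is monotone and $\|x\|^\beta+\|x'\|^\beta\ge\|x-x'\|^\beta$. Hence, for $y\in(f+F)(x)$ and $y'\in(f+F)(x')$,
$$\langle y-y',x-x'\rangle\ge\tfrac14\|x-x'\|^{2+\beta}.$$
This proves uniqueness of preimages and (4).

For every $y$, the map $x\mapsto(I+\partial g)^{-1}(y-f(x))$ is a contraction of $C$. So $I+f+F$ is onto, and the monotone mapping $f+F$ is maximal. A maximal monotone mapping with bounded domain is onto [2, Chapter 21]. Finally, $f(0)=0$, and $0\in F(0)$ because $g\ge0=g(0)$. The same argument applies with $f$ replaced by zero. $\square$

We can now prove the main theorem.

**Theorem 4.4.** *Let $X$ be separable and infinite-dimensional, $q\in[1/2,1)$ and $0<L\le1/96$. Let $E:X\to X$ be a bounded operator outside $\mathcal S_{2q/(1-q)}$. Then there exist a unitary operator $W$, a continuous homogeneous quadratic polynomial $f$, and a proper lower semicontinuous convex function $g$ such that the following hold for $F=\partial g$ and $\bar x=0$.*

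*(i) The derivative $Df$ is Lipschitz with constant $L$. Both $f+F$ and $H$ are strongly $q$-regular at $0$ for $0$, with $U=V=X$ and $\kappa=4$. In particular, (A) holds with $a=1$.*

*(ii) For all integers $j\ge0$ and $\nu\ge1$, there is a point $x_0$ of norm $2^{-j}/\nu$ such that, for $B_0=Df(0)+WE$, every subproblem (2) has exactly one solution in $X$, and*
$$\liminf_k\|x_k\|=0,\qquad\limsup_k\|x_k\|=\sup_k\|x_k\|=2^{-j}.$$

*(iii) One can choose $f$ so that $Df$ is Lipschitz with constant $L$ in the Hilbert–Schmidt norm. Alternatively, one can choose $f=\nabla\varphi$ so that (1) is the optimality condition for the uniformly convex function $\varphi+g$.*

*Proof.* Since $f(0)=0$ and $Df(0)=0$, we have $H=F$. Thus (i) follows from (20) and Proposition 4.3.

The two choices in (iii) are $f_1$ and $f_2$. The estimates in the proof of Proposition 4.3 show that $\varphi+\|\cdot\|^{2+\beta}/(2+\beta)$ has a uniformly monotone gradient on the unit ball. Hence $\varphi+g$ is uniformly convex.

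For (ii), take the path belonging to $(j,\nu)$. By (17) and induction, it suffices to prove that $x_{k+1}$ is the only solution of $M_k(x)+F(x)\ni0$.

A point $x$ is a solution exactly when $x\in C$ and $x$ minimizes
$$x'\mapsto\big\langle M_k(x)+\|x\|^\beta x,\,x'\big\rangle+h(x')$$
over $C$. By Proposition 4.2(a), in the coordinates (21) this function equals $\sum_n\pi_n(x)\tau_n'$, where
$$\pi_n(x)=\varepsilon_{n+1}\big(\langle d_{n+1},M_k(x)\rangle+0.9\,b_n\big)+\|x\|^\beta\langle x,x_{n+1}\rangle.$$
The last term is nonnegative on $C$. By Proposition 4.2(c), $\pi_n(x)>0$ for every index other than the index $k$ of our path. Therefore any solution lies in the segment $[0,x_{k+1}]$. On this segment, Proposition 4.2(b) gives
$$\pi_k(x)\le-0.1\,b_k\varepsilon_{k+1}+\|x_{k+1}\|^{2+\beta}\le\big(-5+2^{3/2}\big)\varepsilon_{k+1}^{2+\beta}<0.$$
So for each $x$ in the segment, the unique minimizer is $x'=x_{k+1}$. Thus $x_{k+1}$ is a solution, and there is no other. $\square$

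**Corollary 4.5.** *Let $X=Y$ be separable and infinite-dimensional, and let $q\in[1/2,1)$. For a bounded operator $E$, the following are equivalent:*

*(i) $E\in\mathcal S_{2q/(1-q)}$.*

*(ii) For every generalized equation satisfying (A), there is a neighborhood $O$ of $\bar x$ such that every Broyden sequence with $B_0=Df(\bar x)+E$ that stays in $O$ converges to $\bar x$.*

*Proof.* Theorem 3.1 shows that (i) implies (ii).

If (i) fails, take the problem of Theorem 4.4 and replace $f$, $F$, $B_0$ by $W^*f$, $W^*F$, $W^*B_0=E$. This preserves (A) and, by (2) and (3), the iterates. Every neighborhood of $0$ then contains a divergent Broyden sequence, obtained by taking $j$ large. $\square$

**Remark 4.6.** Estimate (7) is sharp up to constants. Given any positive nonincreasing sequence $\sigma_n\le1$, take an orthonormal basis $\{e_n,d_n\}_{n\ge0}$ and put
$$f=0,\qquad B_0e_n=\sigma_nd_{n+1},\qquad B_0d_n=0.$$
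Use a single path made of the basic vectors $z_n=(\sigma_n/K)^{1/\beta}e_n$. The proofs above show that it is the only Broyden sequence starting at $x_0$. Its errors are $\sqrt2(\sigma_k/K)^{1/\beta}$, so that $\sum_k\|x_k\|^2=2K^{-p}\|E_0\|_p^p$. In particular, no linear rate holds in Theorem 3.1, and the errors need not be summable.

## 5 Two further examples

The usual initialization is $B_0=Df(x_0)$. Suppose that (A) holds, that $H$ is strongly $q$-regular, and that $Df$ is Lipschitz near $\bar x$ in the norm $\|\cdot\|_p$. Then $\|E_0\|_p=O(\|x_0-\bar x\|)$, and Theorem 3.1 gives a convergent Broyden sequence from every $x_0$ near $\bar x$. This covers the Hilbert–Schmidt Lipschitz condition of [1]. Our first example shows that no larger Schatten class will do.

**Theorem 5.1.** *Let $X=Y$ be separable and infinite-dimensional, $q\in[1/2,1)$, $2q/(1-q)<p'\le\infty$ and $0<L\le1/96$. There is a problem with $f$ quadratic, $F=\partial g$ and $Df$ Lipschitz with constant $L$ in the norm $\|\cdot\|_{p'}$, for which assertions (i) and (ii) of Theorem 4.4 hold with $B_0=Df(x_0)$.*

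*Proof.* Take an orthonormal sequence $\{e_i\}$ of infinite codimension, and let $\sigma_i=i^{-1/p}$ and $E=\sum_i\sigma_ie_i\langle e_i,\cdot\rangle$. Carry out the construction of Section 4. On each path, delete so many initial indices that the remaining $\sigma_i$ have $\ell^{p'}$ norm at most $L\|x_0\|/8$. This is possible because $\|x_0\|=2^{-j}/\nu$ is prescribed.

Write $B=WE$. For a given path, let $\Pi$ be the orthogonal projection onto the closed span of the vectors in its cells, and define
$$t(x)=\frac{\langle x,x_0\rangle}{\|x_0\|^2},\qquad Q(x)=t(x)B\Pi x+t(x)^2Bz_0.$$
Then
$$DQ(x)=t(x)B\Pi+\big(B\Pi x+2t(x)Bz_0\big)\,t(\cdot).$$
Let $P$ be the orthogonal projection onto the span of $x_0$ and the range of $\Pi$. Since $\|B\Pi\|_{p'}\le L\|x_0\|/8$ and $\|Bz_0\|\le L\|x_0\|^2/8$, we get
$$\|DQ(x)\|_{p'}\le\tfrac L2\|Px\|.$$

Let $f$ be the sum of $f_1$ and the functions $Q$ of all paths. The operators $DQ(x)$ of different paths act on orthogonal subspaces and have orthogonal ranges. Since $p'\ge2$, (20) gives
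$$\|Df(x)\|_{p'}\le\big(\tfrac L3+\tfrac L2\big)\|x\|.$$
As $Df$ is linear, this is the required Lipschitz condition. Every $Q$ vanishes on $C$, because $C$ is orthogonal to all starting points. Hence $f+F=f_1+F$, and (i) holds.

Now start on one of the paths with $B_0=Df(x_0)$. For $x\in C$, the initial model is
$$f(x_0)+Df(x_0)(x-x_0)=B\Pi x-Bz_0.$$
On $C$, its components along the labels $d_{n+1}$ of this path are the same as in Proposition 4.2. Its components along the other labels and along all $z_n$ are zero. The update (12) evaluates the model and $f$ only at the points $x_{k+1}\in C$, where $f=f_1$. Thus Proposition 4.2 remains valid, and (ii) follows as before. $\square$

The second example is finite-dimensional. In [1, Theorem 4.3], the tolerance for $\|E_0\|$ depends only on the regularity constant. Under Hölder regularity, the tolerance that keeps the iterates near the solution has exact order $n^{-(1-q)/(2q)}$ in dimension $n$.

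**Proposition 5.2.** *Fix $q\in[1/2,1)$ and $0<L\le1/96$. Consider the problems in $\mathbb R^n$ with solution $\bar x=0$ for which $Df$ is Lipschitz with constant $L$ and $H^{-1}$ is a function satisfying (4) on $\mathbb R^n$ with $\kappa=4$. There are constants $c_1,c_2>0$, depending only on $q$ and $L$, with the following properties.*

*(i) For every such problem, if $\|x_0\|\le c_1$ and $\|E_0\|\le c_1n^{-1/p}$, then some Broyden sequence stays in $\mathbb B_{1/2}(0)$ and converges to $0$.*

*(ii) For all large $n$, there are such a problem and initial data with $\|x_0\|\le c_2n^{-1/2}$ and $\|E_0\|\le c_2n^{-1/p}$ for which every Broyden sequence contains a point of norm one.*

*Proof.* For (i), use $\|E_0\|_p\le n^{1/p}\|E_0\|$ and Theorem 3.1 with $a=1/2$. In the proof of that theorem one can take $b=a^{1+\beta}/4$, so $\eta$ depends only on $q$ and $L$.

For (ii), carry out one round of a single path with $T=1/\sqrt2$. Give $z_0$ and all cells the same small size $\varepsilon$. Define $B_0e=K\varepsilon^\beta d_{k+1}$ for each basic vector $z_k=\varepsilon e$, and let $B_0$ vanish on the other coordinates. The last point has norm one. It has no successor, so we omit its form $\psi$ from $f$. The proofs of Section 4 apply to this finite path and show that each of its steps is forced.

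There are at most $1+\log_2(1/\varepsilon)$ groups, and $J_i$ has at most $1+\Lambda^2t_i^{2\beta}/\varepsilon^2$ cells. Hence the construction uses at most $c\,\varepsilon^{-2}$ coordinates, where $c$ depends only on $q$ and $L$. With $\varepsilon=(c/n)^{1/2}$ it fits into $\mathbb R^n$, and
$$\|x_0\|=(2c/n)^{1/2},\qquad\|E_0\|=K\varepsilon^\beta=K(c/n)^{1/p}.\qquad\square$$

## References

[1] F. J. Aragón Artacho, A. Belyakov, A. L. Dontchev, M. López, Local convergence of quasi-Newton methods under metric regularity. Research Report 2013-10, ORCOS, Vienna University of Technology, 2013.

[2] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[3] R. Cibulka, A. L. Dontchev, A. Y. Kruger, Strong metric subregularity of mappings in variational analysis and optimization. arXiv:1701.02078.

[4] A. Griewank, The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. *SIAM J. Numer. Anal.* **24** (1987), 684–705.

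[5] C. T. Kelley, E. W. Sachs, A new proof of superlinear convergence for Broyden's method in Hilbert space. *SIAM J. Optim.* **1** (1991), 146–150.

[6] C.-p. Lee, S. J. Wright, Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470.

[7] D.-H. Li, M. Fukushima, A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. *Optim. Methods Softw.* **13** (2000), 181–201.

[8] D. Lin, H. Ye, Z. Zhang, Explicit superlinear convergence rates of Broyden's methods in nonlinear equations. arXiv:2109.01974.

[9] B. S. Mordukhovich, W. Ouyang, Higher-order metric subregularity and its applications. arXiv:1507.04825.

[10] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] E. W. Sachs, Broyden's method in Hilbert space. *Math. Programming* **35** (1986), 71–82.

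[12] P. C. da Silva Junior, O. P. Ferreira, G. N. Silva, Broyden quasi-Newton secant-type method for solving constrained mixed generalized equations. arXiv:2503.06206.
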